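# Linear-Quadratic Games with Unknown Dynamics and Private References: Approximate Linear Equilibria with the Sharp Efficiency Factor $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player linear-quadratic discrete-time tracking games in which the plant is known only through noise-free offline input/output data, and each reference trajectory is known only to its owner. Even with public references, the feedback Nash equilibrium can be worse than cooperation for every player by an arbitrarily large factor. Suppose that the plant is controllable, the weights are positive semidefinite and commonly known, costs are undiscounted, and each player is affected by some other player. For every $\varepsilon>0$ we construct one profile of linear strategies, each using only its owner's reference, with two properties for all long horizons $T$ and all references within a given bound. No player gains more than $\varepsilon T$ by deviating, even if she knows every reference. Up to an additive error proportional to $\varepsilon$, no trajectory lowers all costs by a factor larger than $N$. The factor $N$ is optimal among linear feedbacks chosen before the references, even if the references are then made public. In the infinite-horizon game, a public lottery over stabilizing finite-window strategies has both properties with probability at least $1-\varepsilon$ on each long interval. For constant references, arbitrary discount factors and a detectability condition, we obtain stationary strategies with a horizon-independent bound on the gain from deviating and steady-state factor $1/\sin^2(\pi/2N)$.

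## 1. Introduction

Linear-quadratic (LQ) games are the basic model of several controllers that share a plant and disagree about its output. Their standard solution is the feedback Nash equilibrium (FNE) [2]. Recent work removes the need for a model of the plant. Nortmann et al. [15] compute FNEs from scheduled experiments. Huang, Yang, Cao and Mei [10] compute them from offline input/output data, with an unobserved state and a different reference trajectory for each player. Finite-horizon approximations of infinite-horizon FNEs are analyzed in [10, 11].

In [10] every player must know the objectives of all the others, and the removal of this requirement is listed there as an open problem. We address it for the references, which are the part of an objective that changes from task to task. One could ask the players to announce their references and then play the FNE, but this fails for two reasons. A false announcement can be very profitable. Moreover, players with conflicting references may spend almost all their effort cancelling each other, so the FNE can be arbitrarily inefficient. Section 5 exhibits both effects. We therefore ask whether there is a linear feedback that the players want to follow whatever their references are, and how efficient it can be.

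Existing work on LQ games with incomplete information has other aims. Chu, Gao and Zhang [7] prove, under a stability condition, that prescribed uncoupled learning rules converge to the complete-information FNE. Milzman and Maity [14] study deception about a private type under a prior, and Chiu and Hale [6] quantify the cost of differential privacy. Zhang et al. [22] coordinate the players through a planner who makes payments. Başar and Zhu [3] bound the price of anarchy in classes of scalar differential games. Our question concerns the best equilibrium, as does the price of stability [1]. We use ex post equilibria, as in [9], and allow a small gain per stage, as in [16]. Folk theorems [8] sustain efficient play by punishments tailored to known payoffs, which are not available here.

Our starting point is static. Reaction laws that are optimal against each other are called consistent conjectures [4]; two-player quadratic games are treated by Calderone et al. [5]. That uncertainty singles out such laws goes back to Turnbull [20] and to Klemperer and Meyer [12]. We find them by maximizing a determinant. This device is familiar from Auerbach bases, and Yeredor et al. [21] use it for the same equations, with positive definite matrices and scalar blocks, in signal processing. Signalling through small changes of the inputs is also classical [18]. The new elements are the efficiency bounds for determinant maximizers and their realization on a dynamic plant.

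The contributions are the following.

1. For undiscounted games on a controllable plant, with known positive semidefinite weights and each player affected by another, we construct a linear approximate equilibrium that is valid for all bounded private reference trajectories. On long horizons it is within a factor $N$ of Pareto efficiency, up to a small additive error (Theorem 3.2). The factor does not depend on the plant, the weights or the dimensions.
2. We show that no smaller factor is possible for linear feedback gains that do not depend on the references, even when the feedforward terms may use all references (Theorem 3.4). In the worst case, keeping the references private therefore costs nothing within this class.
3. For the infinite horizon, we obtain the factor $N$ with a public lottery over stabilizing finite-window strategies (Theorem 4.1). For constant references and under a detectability condition, a stationary strategy whose window is two samples longer than that of [10] suffices. The total gain from deviating is then bounded, and the steady-state factor is $1/\sin^2(\pi/2N)$ (Theorem 4.2).

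Section 2 fixes the model and collects three lemmas. Sections 3 and 4 treat the finite and the infinite horizon. Section 5 works out an example, Section 6 concludes, and the appendices contain the proofs of the theorems.

## 2. Preliminaries

### 2.1. Linear-Quadratic Game with Private References

There are $N\ge2$ players. Player $i$ chooses $u^i_t\in\mathbb R^{m_i}$, and $u_t=\operatorname{col}(u^1_t,\dots,u^N_t)\in\mathbb R^m$. The plant and the costs are

$$x_{t+1}=Ax_t+\sum_{i}B^iu^i_t,\qquad y_t=Cx_t+\sum_iD^iu^i_t,\tag{2.1}$$

$$J^i_T(u)=\frac12\sum_{t=1}^T\Big[(y_t-l^i_t)^\top Q^i(y_t-l^i_t)+\sum_j(u^j_t)^\top R^{ij}u^j_t\Big]\delta_i^{\,t-1}.\tag{2.2}$$

Here $x_t\in\mathbb R^n$ with $n\geq0$, $y_t\in\mathbb R^p$ and $\delta_i\in(0,1]$. Throughout, $Q^i\succeq0$, $R^{ij}\succeq0$ and $R^{ii}\succ0$. Define

$$z^i_t=\operatorname{col}\big((Q^i)^{1/2}y_t,(R^{i1})^{1/2}u^1_t,\dots,(R^{iN})^{1/2}u^N_t\big),\qquad \rho^i_t=\operatorname{col}\big((Q^i)^{1/2}l^i_t,0\big).$$

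The *residual* is $r^i=z^i-\rho^i$, so the stage cost is $\frac12|r^i_t|^2$. We write $\|\cdot\|_I$ for the $\ell^2$ norm over an interval $I$ of stages. References are *normalized* if $|\rho^i_t|\le1$ for all $i,t$. Any other bound reduces to this one by scaling.

The weights are common knowledge, and all past inputs and outputs are observed. The plant matrices and the state are unknown. Player $i$ knows her own trajectory $l^i$ in advance and knows nothing about the other references. As in [10], $u_{\rm ini},y_{\rm ini}$ are the $T_{\rm ini}$ samples before stage 1, and $U_t=\operatorname{col}(u_{\rm ini},y_{\rm ini},u_1,\dots,u_t)$. The vector $U_0(t)$ collects the $T_{\rm ini}$ input/output pairs before stage $t$.

**Definition 2.1 (Private-reference profile).** A private-reference profile has the form

$$u^i_t=K^i_tU_{t-1}+L^i_t(l^i),\tag{2.3}$$

where the gains $K^i_t$ do not depend on any reference and $L^i_t$ is a linear function of $l^i$ alone.

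The FNE computed in [10] also has gains that do not depend on the references, but its offsets depend on all of them.

**Definition 2.2 (Regret and efficiency).** Fix the references and the initial data, and let a profile generate the input $u$. The *regret* of player $i$ is the supremum of the reductions in $J^i_T$ that she can obtain by changing her input sequence while the others keep their strategies. The play is *$(\gamma,\varepsilon)$-efficient* if, for every trajectory $\hat w=(\hat u,\hat y)$ from the same initial data, some player $i$ satisfies

$$J^i_T(u)\le\gamma\,J^i_T(\hat u)+\varepsilon\big(T+\|\hat w\|^2_{[1,T]}\big).\tag{2.4}$$

The same terms apply to any interval of $T$ consecutive stages.

Since the game is deterministic, regret covers all nonlinear and history-dependent deviations, including those of a player who knows the plant and every reference. By convex separation, efficiency is equivalent to the existence of one convex combination of the costs that satisfies (2.4) for all $\hat w$.

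### 2.2. LTI System and Offline Data

**Assumption 2.3.** The system (2.1) is controllable and observable, and $T_{\rm ini}\geq1$ is at least its lag. The Hankel matrix of depth $T_{\rm ini}+1$ of the common offline data has rank $m(T_{\rm ini}+1)+n$.

Let $\lambda$ denote the delay, $(\lambda e)_t=e_{t-1}$.

**Lemma 2.4.** Under Assumption 2.3, the data and the weights determine a matrix $F$, an integer $\nu\ge T_{\rm ini}$, and polynomial matrices $\Theta_0,\dots,\Theta_N$ of degree at most $\nu$, with $\Theta_0(0)=I$, such that $e_t=u_t-FU_0(t)$ satisfies

$$u=\Theta_0(\lambda)e,\qquad z^i=\Theta_i(\lambda)e.\tag{2.5}$$

These identities hold for $t>\nu$, and for all $t$ when the initial data vanish.

*Proof.* If the depth $L$ exceeds the lag and the Hankel matrix has rank $mL+n$, its image is the set of all trajectories of length $L$ [13]. So the data determine the linear system with state $U_0(t)$, input $u_t$ and output $y_t$. Since $x_t$ is a linear function of $U_0(t)$, a deadbeat state feedback for (2.1) makes this system nilpotent. Hence such an $F$ exists, and one can be computed from the data. Take $\nu\ge T_{\rm ini}$ to be at least the nilpotency index. ∎

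Choosing $u^i_t$ is the same as choosing the block $e^i_t$, and all past values of $e$ are public.

### 2.3. Two Algebraic Lemmas

Let $H_1,\dots,H_N$ be real matrices with $M=M_1+\dots+M_N$ columns. Let $O_i$ range over the real matrices with $M_i$ orthonormal columns and as many rows as $H_i$, and put

$$W=\operatorname{col}(O_1^\top H_1,\dots,O_N^\top H_N)\in\mathbb R^{M\times M}.$$

The family $(H_i,M_i)$ is *nondegenerate* if some such $W$ is invertible. A *maximizer* is a choice of the $O_i$ that maximizes $|\det W|$. One exists by compactness. For a finite family $\xi=(\xi_b)$ of vectors in $\mathbb R^M$, define $s_i(\xi)\in[0,1]$ by

$$s_i(\xi)^2=\frac{\sum_b|O_i^\top H_i\xi_b|^2}{\sum_b|H_i\xi_b|^2},\qquad 0/0:=0 .$$

**Lemma 2.5.** Take a maximizer of a nondegenerate family and write $W^{-1}=[V_1,\dots,V_N]$. Then $H_iV_i=O_i$, and $O_i^\top H_iV_j=0$ for $j\ne i$. For any vectors $\rho^j_b$, put $e_b=\sum_jV_jO_j^\top\rho^j_b$ and $r^i_b=H_ie_b-\rho^i_b$. Then, for every family $\xi$,

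$$O_i^\top r^i_b=0,\qquad \sum_b|r^i_b+H_i\xi_b|^2\ge s_i(\xi)^2\sum_b|r^i_b|^2 .\tag{2.6}$$

*Proof.* The identity $WW^{-1}=I$ gives $O_i^\top H_iV_j=0$ for $j\neq i$, and $Y:=H_iV_i=O_i+Z$ with $O_i^\top Z=0$. Replacing $O_i$ by $O'=Y(Y^\top Y)^{-1/2}$ multiplies $\det W$ by $\det(O'^\top Y)=\det(I+Z^\top Z)^{1/2}$. Hence $Z=0$.

Next, $O_i^\top H_ie_b=O_i^\top\rho^i_b$, so $O_i^\top r^i_b=0$. Stack the $r^i_b$ into $r$ and the $H_i\xi_b$ into $v$. Then $|\langle r,v\rangle|\le(1-s_i^2)^{1/2}|r||v|$, which gives $|r+v|^2\ge s_i^2|r|^2$. ∎

In words, player $i$ controls the directions $V_i$, and her best choice $O_i^\top\rho^i$ does not depend on the targets of the others. Efficiency becomes a question of lower bounds for the $s_i$.

**Lemma 2.6.** For every invertible real matrix $X$ there is a real polynomial matrix $\Phi$ such that $\Phi(1)=X$, $\Phi(0)$ is diagonal, and $\Phi^{-1}$ is a polynomial matrix of degree at most two.

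*Proof.* If $X$ is diagonal, take $\Phi=X$. Otherwise choose a diagonal $\Lambda$ with $\det(\Lambda X^{-1})=1$. A nonscalar real matrix of determinant one is a product of two real unipotent matrices [19]. Thus $\Lambda X^{-1}=(I+Z_1)(I+Z_2)$ with $Z_1,Z_2$ nilpotent. Take $\Phi=(I+\lambda Z_2)^{-1}(I+\lambda Z_1)^{-1}\Lambda$. ∎

## 3. Finite-horizon Private-reference Game

We exclude players whose cost no opponent can influence.

**Assumption 3.1.** For each $i$ there is $j\ne i$ such that $R^{ij}\ne0$ or $Q^i\big(D^j+\lambda C(I-\lambda A)^{-1}B^j\big)\not\equiv0$.

**Theorem 3.2.** Suppose that Assumptions 2.3 and 3.1 hold and that $\delta_i=1$ for all $i$. For every $\varepsilon>0$ there are a number $T_0$ and a private-reference profile, determined by the offline data, the weights and $\varepsilon$, with the following properties. For all normalized references, all initial data $U_0$ and all $T\ge T_0(1+|U_0|^2)$:

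1. every player's regret is at most $\varepsilon T$;
2. the play is $(N,\varepsilon)$-efficient.

*Proof.* See Appendix B. ∎

The construction divides time into identical slots and groups $k$ slots into a frame. Lemma 2.5 is applied to a whole frame, so that the players can trade control across slots. While one frame is played, each player announces her choice for the next one through a small change of her input.

The factor $N$ comes from the next theorem. Write $H_i^{(k)}=I_k\otimes H_i$, and call the $k$ blocks of a vector its *copies*.

**Theorem 3.3.** Let $(H_i,M_i)$ be nondegenerate and let $0<\kappa<1$. For all sufficiently large $k$, the family $(H_i^{(k)},kM_i)$ has a maximizer, and there are sets $\mathcal E_0\subset\mathcal E\subset\{1,\dots,k\}$ with $|\mathcal E|\le\kappa k$, such that:

1. every nonzero finite family $\xi$ whose members vanish on the copies in $\mathcal E_0$ satisfies
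$$\sum_{i=1}^Ns_i(\xi)^2\ge1-\kappa;\tag{3.1}$$
2. if $\rho$ vanishes on the copies in $\mathcal E$, then $V_jO_j^\top\rho$ vanishes on the copies in $\mathcal E_0$, for each $j$.

*Proof.* See Appendix A. ∎

The proof shows that each violation of (3.1) yields a larger determinant over the complex numbers. Complex choices can be simulated by doubling the number of copies, so a maximizer on many copies has few independent violations.

We turn to optimality. In the *mutual-help game*, the plant is memoryless and has $N$ outputs. Player $i$ chooses a number $u^i_{t,a}$ for each $a\ne i$, and

$$y_{t,a}=\sum_{i\ne a}u^i_{t,a},\qquad J^i_T=\frac12\sum_{t=1}^T\big[(y_{t,i}-\sigma_{t,i})^2+|u^i_t|^2\big].$$

Here $\sigma_{t,i}$ is the only relevant coordinate of $l^i_t$. Given sufficiently rich data, this game satisfies the hypotheses of Theorem 3.2.

**Theorem 3.4.** In the mutual-help game, fix $T$, $0<\varepsilon<1$ and arbitrary gains $K^i_t$. Let the $\sigma_{t,i}$ be independent uniform signs. With probability at least $1-2N/(\varepsilon^2T)$, the following holds for all offsets $L^i_t\in\mathbb R^{m_i}$, which may depend on all the signs. If every regret under $u^i_t=K^i_tU_{t-1}+L^i_t$ is at most $\varepsilon T$, then

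$$J^i_T(u)\ge(1-3N\sqrt\varepsilon)\,\frac T2\quad\text{for every }i.$$

On the other hand, for all signs there is a trajectory with $\|\hat w\|^2_{[1,T]}\le(N+1)T$ and $J^i_T(\hat u)=T/(2N)$ for every $i$.

*Proof.* See Appendix C. ∎

Taking $\varepsilon$ small and $T$ large shows that Theorem 3.2 fails with any $\gamma<N$ in place of $N$. By averaging, the same is true for lotteries over gains drawn independently of the references.

**Remark 3.5.** The gains in Theorem 3.2 use the whole history and may grow geometrically with $t$. The theorem also concerns only deviations evaluated from stage 1. The next section gives bounded gains and guarantees that apply after arbitrary past play.

## 4. Infinite-horizon Private-reference Game

A private-reference profile is *finite-window* if, for some fixed $h_0$, each $u^i_t$ depends only on the last $h_0$ input/output pairs and on $l^i_{t-h_0},\dots,l^i_{t+h_0}$, with coefficients that are periodic in $t$ after a start-up period. It is *deadbeat* if the effect of the window at any stage on later play vanishes after a fixed number of stages. Such a profile stabilizes the plant, and bounded references give bounded trajectories.

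**Theorem 4.1.** Suppose that Assumptions 2.3 and 3.1 hold and that $\delta_i=1$ for all $i$. For every $\varepsilon>0$, the data and the weights determine a number $T_0$ and finitely many finite-window deadbeat profiles with the following property.

For all normalized references and every interval $I$ of $T$ stages, at least a fraction $1-\varepsilon$ of these profiles have regrets at most $\varepsilon T$ on $I$ and are $(N,\varepsilon)$-efficient on $I$. This holds whatever was played before $I$, provided that $T\ge T_0(1+\beta^2)$, where $\beta$ is the norm of the window at the start of $I$.

*Proof.* See Appendix D. ∎

The players can thus draw one of the profiles publicly before the game begins. By Theorem 3.4, the factor $N$ is again optimal.

For constant references, which is the setting of the numerical study in [10], no lottery or periodic gain is needed, and the regret does not grow with the horizon. Let $U^+_0(t)$ collect the last $T_{\rm ini}+2$ input/output pairs. A *steady state* is a constant trajectory of the plant.

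**Theorem 4.2.** Suppose that Assumption 2.3 holds and that, for each $i$, the equations $Ax=x$ and $Q^iCx=0$ imply $x=0$. Then Algorithm 4.1 produces a deadbeat profile

$$u^i_t=K^iU^+_0(t)+L^il^i$$

with the following properties for all constant references $l=(l^1,\dots,l^N)$ and all initial windows.

1. Every regret is at most $c\,(|U_0^+(1)|^2+|l|^2)$, where $c$ depends neither on $T$ nor on the discount factors.
2. Play reaches a steady state in finitely many stages. For every other steady state, some player's stage cost in the reached one is at most $1/\sin^2(\pi/2N)$ times her stage cost in the other.

*Proof.* See Appendix E. ∎

> **Algorithm 4.1 (Stationary strategies for constant private references).**
>
> 1. Compute $F$ and the $\Theta_i$ from the offline data by Lemma 2.4. Set $H_i=\Theta_i(1)$ and $M_i=m_i$.
> 2. Find a maximizer $O_1,\dots,O_N$ of $|\det W|$.
> 3. Construct $\Phi$ with $\Phi(1)=W^{-1}$ by Lemma 2.6.
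> 4. At each stage, player $i$ chooses $e^i_t$ so that block $i$ of $(\Phi^{-1}(\lambda)e)_t$ equals $O_i^\top\rho^i$.

The algorithm does not use the discount factors, so they may be private as well. Since the profile is stationary, part 1 applies after every history. The factor in part 2 equals $2$ for two players and $4$ for three. We do not claim that it is optimal among stationary profiles.

## 5. Numerical Study and Further Analysis

Take two players with scalar inputs, $y_t=u^1_t+u^2_t$, and stage costs $\frac12[(y_t-l^i)^2+R(u^i_t)^2]$. Let $l^1=1$ and $l^2=-1$.

By backward induction, the unique finite-horizon FNE repeats the Nash equilibrium of the stage game, which is $u^i=l^i/R$. Each player pays $\frac12(1+1/R)$ per stage. Doing nothing gives the same output and costs $\frac12$. The ratio $1+1/R$ is unbounded as $R\to0$.

Now let $R=1/110$, so that the FNE costs $55.5$ per stage. Suppose that the FNE is computed from announced references and player 1 announces $-1$. Then $u^1=u^2=-1/(2+R)$, and her true stage cost falls below $2.1$.

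In Algorithm 4.1 we can take $F=0$. After zero rows are deleted,

$$H_1=\begin{bmatrix}1&1\\ \sqrt R&0\end{bmatrix},\qquad H_2=\begin{bmatrix}1&1\\0&\sqrt R\end{bmatrix},\qquad \det W=O_1^\top\begin{bmatrix}0&\sqrt R\\ \sqrt R&R\end{bmatrix}O_2 .$$

The last matrix has eigenvalues $1/10$ and $-1/11$. Its leading eigenvector gives the steady-state laws $u^i=10(l^i-y)$. A triangular factorization in Lemma 2.6 yields

$$u^1_t=\tfrac{10}{11}\,(l^1-u^2_{t-1}),\qquad u^2_t=\tfrac{110}{21}\,(l^2-u^1_{t-1})-\tfrac{100}{21}\,u^2_{t-2}.$$

From zero initial data, play reaches $u=(10,-10)$ at stage 3.

| Play | Steady input | Stage cost of each player | Ratio to cooperation |
|---|---|---|---|
| Cooperation | $(0,0)$ | $1/2$ | $1$ |
| FNE, public references | $(110,-110)$ | $111/2$ | $111$ |
| Algorithm 4.1, private references | $(10,-10)$ | $21/22$ | $21/11$ |

Under the new strategies, the opponent cancels $10/11$ of any sustained extra effort. This removes most of the incentive to push.

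## 6. Conclusion

For undiscounted LQ tracking games satisfying Assumptions 2.3 and 3.1, offline data and the weights suffice to construct a linear approximate equilibrium that is valid on long horizons for all bounded private references. Its loss relative to Pareto efficiency is asymptotically at most a factor $N$, and no linear feedback chosen before the references can guarantee less. The FNE admits no such bound.

Several questions remain. Our equilibria are approximate, and we give no useful estimate of $T_0$ or of the cost of finding a maximizer. We have not treated private weights or noisy data. The best factor for stationary profiles with constant references is also open.

## Appendix A. Proof of Theorem 3.3

**(a) Volume per copy.** Let $\alpha_k$ be the maximum of $\log|\det W|$ for the family $(H_i^{(k)},kM_i)$. Direct sums give $\alpha_{k+k'}\ge\alpha_k+\alpha_{k'}>-\infty$. Hadamard's inequality gives $\alpha_k\le k\sum_iM_i\log\|H_i\|$. By Fekete's lemma,

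$$\alpha_k/k\to\alpha:=\sup_k\alpha_k/k<\infty .$$

Suppose that the $\widetilde O_i$ are complex matrices with $k'M_i$ orthonormal columns. Replace each $\widetilde O_i^\top=X_i+\mathrm iY_i$ by $\left[\begin{smallmatrix}X_i&-Y_i\\Y_i&X_i\end{smallmatrix}\right]$, which has orthonormal rows. This is an admissible real choice on $2k'$ copies, and the modulus of the determinant is squared. Hence

$$\big|\det\operatorname{col}(\widetilde O_i^\top H_i^{(k')})\big|\le \exp(\alpha_{2k'}/2)\le \exp(k'\alpha).\tag{A.1}$$

**(b) Independent violations.** Fix a maximizer on $k$ copies. Consider the $2N$ quadratic forms $|H_i^{(k)}\cdot|^2$ and $|O_i^\top H_i^{(k)}\cdot|^2$ on $\mathbb R^{kM}$. Call a nonzero family of $2N$ vectors *bad* if it violates (3.1).

The numbers $s_i(\xi)$ depend only on the sums of these forms over the members of $\xi$. By Carathéodory's theorem for cones in $\mathbb R^{2N}$, any nonzero finite family violating (3.1) yields a bad family consisting of multiples of its members. The new family is nonzero because $W$ is invertible.

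Choose a maximal collection $\xi^1,\dots,\xi^q$ of bad families such that members of different families are orthogonal for all $2N$ forms. Regard each $\xi^j$ as one vector on $k'=2Nk$ copies. These vectors are orthogonal for the positive definite form $I_{2N}\otimes W^\top W$. They are therefore linearly independent, and $q$ is finite.

**(c) There are few violations.** For each pair $(i,j)$ with $H_i^{(k')}\xi^j\neq0$, let $\mathbf h_{ij}$ be the unit vector in that direction. Put $s_{ij}=s_i(\xi^j)<1$ and $c_{ij}=(1-s_{ij}^2)^{1/2}$. Write

$$\mathbf h_{ij}=s_{ij}\mathbf o_{ij}+c_{ij}\mathbf f_{ij},$$

where $\mathbf o_{ij}$ is a unit vector in the range of $I_{2N}\otimes O_i$ and $\mathbf f_{ij}$ is a unit vector orthogonal to that range. The first term is omitted if $s_{ij}=0$. By the orthogonality in (b), for fixed $i$ all the vectors $\mathbf o_{ij},\mathbf f_{ij}$ are orthonormal.

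Complete the $\mathbf o_{ij}$ to an orthonormal basis of the range of $I_{2N}\otimes O_i$. For $s_{ij}>0$ put $\mathbf g_{ij}=c_{ij}\mathbf o_{ij}-s_{ij}\mathbf f_{ij}$. Then $\mathbf g_{ij}\perp\mathbf h_{ij}$ and $\mathbf o_{ij}=c_{ij}\mathbf g_{ij}+s_{ij}\mathbf h_{ij}$. For $\zeta\in\mathbb C$, let $O_i(\zeta)$ have the basis vectors as its columns, with each $\mathbf o_{ij}$ replaced by

$$c_{ij}\mathbf g_{ij}+\zeta s_{ij}\mathbf h_{ij}.$$

The columns remain orthogonal, and a replaced column has squared norm $1+(|\zeta|^2-1)s_{ij}^2$.

Consider the polynomial $f(\zeta)=\det\operatorname{col}\big(O_i(\zeta)^\top H_i^{(k')}\big)$. We have $|f(1)|=\exp(2N\alpha_k)$. At $\zeta=0$ the matrix annihilates $\xi^1,\dots,\xi^q$, so $\zeta^q$ divides $f$. On the circle $|\zeta|^2=1/(1-\kappa)$, inequality (A.1) and $\sum_is_{ij}^2<1-\kappa$ give

$$|f(\zeta)|\le \exp(k'\alpha)\prod_{i,j}\Big(1+\frac{\kappa s_{ij}^2}{1-\kappa}\Big)^{1/2}\le\exp(k'\alpha+q\kappa/2).$$

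The maximum modulus principle for $f(\zeta)/\zeta^q$ now yields

$$\exp(2N\alpha_k)\le\exp(2Nk\alpha)\big[(1-\kappa)\exp\kappa\big]^{q/2}\le\exp(2Nk\alpha-q\kappa^2/4).$$

Therefore $q\le8N(k\alpha-\alpha_k)/\kappa^2=o(k)$.

**(d) Confining the violations to few copies.** Orthogonality to all members of $\xi^1,\dots,\xi^q$, for all the forms, imposes at most $4N^2q$ linear conditions. By maximality, (3.1) holds for every nonzero finite family in the resulting subspace.

Any vector of $\mathbb R^k\otimes\mathbb R^M$ lies in $\mathcal U\otimes\mathbb R^M$ for some subspace $\mathcal U\subset\mathbb R^k$ of dimension at most $M$. Applying this to the vectors that represent the linear conditions, we find $\mathcal U_0\subset\mathbb R^k$ of dimension $O(q)$ such that (3.1) holds on $\mathcal U_0^\perp\otimes\mathbb R^M$.

The components of the vectors $V_jO_j^\top\rho$ in $\mathcal U_0\otimes\mathbb R^M$ are given by $O(q)$ linear functionals of $\rho$. By the same argument, there is $\mathcal U_1\supset\mathcal U_0$ of dimension $O(q)$ such that these functionals vanish whenever the first tensor factor of $\rho$ lies in $\mathcal U_1^\perp$. The implied constants do not depend on $k$.

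Choose an orthogonal $k\times k$ matrix $\Gamma$ that carries $\mathcal U_0\subset\mathcal U_1$ to coordinate subspaces, with index sets $\mathcal E_0\subset\mathcal E$. Replace $O_i$ by $(\Gamma\otimes I)O_i$ and $V_i$ by $(\Gamma\otimes I)V_i$. Since $(\Gamma\otimes I)H_i^{(k)}=H_i^{(k)}(\Gamma\otimes I)$, this is again a maximizer. It has both properties, and $|\mathcal E|=o(k)$. ∎

## Appendix B. Proof of Theorem 3.2

We first define the intended play, then give a way to bound regret, and finally realize the play by feedback. The lemmas are stated for a general interval so that they also serve in Appendices D and E. References are extended by zero outside the stages of the game.

### (a) Frames

A *frame* consists of the stages $(b-1)S+1,\dots,bS$, and a subscript $b$ denotes restriction to that frame. The coordinates of $e_b$ are grouped by player.

The next lemma provides a set of *used* positions in a frame, matrices $\widehat V_i\in\mathbb R^{mS\times m_iS}$, and matrices $\widehat O_i\in\mathbb R^{(p+m)S\times m_iS}$ with orthonormal columns. Put $\widehat V=[\widehat V_1,\dots,\widehat V_N]$. Let $\tilde\rho^i$ be $\rho^i$ with the unused positions set to zero. The *message* of player $i$ is $\mu^i_b=\widehat O_i^\top\tilde\rho^i_b$.

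Let $I$ be an interval of $T$ stages, and let $\mathcal F$ be a set of frames in $I$ that avoid its first $2\nu$ stages. Let $\bar\rho^i$ and $\bar\mu$ equal $\tilde\rho^i$ and $\mu$ on $\mathcal F$, and zero elsewhere. The intended input and residuals are

$$\bar e_b=\widehat V\bar\mu_b,\qquad \bar r^i=\Theta_i\bar e-\bar\rho^i .$$

**Lemma B.1.** Under Assumptions 2.3 and 3.1, for every $0<\kappa<1/2$ one can choose $S$, at least $(1-\kappa^2)S$ used positions, and $\widehat V_i,\widehat O_i$, so that the following hold for all $I$, $\mathcal F$ and normalized references.

1. If $e$ equals $\widehat V_iv$ on one frame and vanishes elsewhere, then $\Theta_ie$ equals $\widehat O_iv$ on that frame and vanishes elsewhere.
2. Each $\bar r^i$ is supported on $\mathcal F$, and $\widehat O_i^\top\bar r^i_b=0$ for all $b$.
3. For every trajectory $\hat w$ on $I$, with residuals $\hat r^i$, some player satisfies
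$$\|\bar r^i\|\le\sqrt{\frac N{1-\kappa}}\Big(\|\hat r^i\|_I+\kappa\sqrt{T+\|\hat w\|_I^2}\Big).$$

*Proof.* A *slot* consists of $P$ active stages followed by $\nu$ stages on which $e=0$. By (2.5), the response to the active stages stays inside the slot. Let $H_i$ map $e$ on the active stages to $z^i$ on the slot, and put $M_i=m_iP$. This family is nondegenerate: let $O_i$ select the coordinates $(R^{ii})^{1/2}u^i_t$ on the active stages, and use $\Theta_0(0)=I$.

Apply Theorem 3.3 with $\kappa^2/2$ in place of $\kappa$. A frame consists of the resulting $k$ slots and one *spare slot*, which has $P'=m(k+1)\nu$ active stages followed by $\nu$ inactive ones. The used positions are the stages of those among the $k$ slots that lie outside $\mathcal E$. The spare slot occupies at most a fraction $3m\nu/P$ of the frame. So at most a fraction $\kappa^2$ is unused once $P\ge6m\nu/\kappa^2$.

Theorem 3.3 supplies $m_iPk$ columns of $\widehat V_i$ and $\widehat O_i$. The number still missing is

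$$m_i\big(P'+(k+1)\nu\big)\le(m_i+1)P'.$$

Over $\mathbb R(\lambda)$, the kernel of the transfer matrix from $u$ to $z^i$ is a proper subspace of $\{u^i=0\}$, by $R^{ii}\succ0$ and Assumption 3.1. Since $\Theta_0$ is invertible over $\mathbb R(\lambda)$, the matrix $\Theta_i$ has $m_i+1$ independent columns. Hence the map from $e$ to $z^i$ on the spare slot has rank at least $(m_i+1)P'$. Take the missing columns of $\widehat O_i$ to be orthonormal vectors in its range, and those of $\widehat V_i$ to be preimages.

Part 1 now follows from Lemma 2.5. The messages have no component along the spare columns, so $\bar e$ and $\bar r^i$ vanish on the spare slots. Part 2 follows from (2.6).

For part 3, let $\mathcal A$ be the set of active stages of the used slots in $\mathcal F$. Put

$$\chi_t=\min\{1,\operatorname{dist}(t,\mathbb Z\setminus\mathcal A)/\sqrt P\}.$$

Let $\hat e$ correspond to $\hat w$, and set $\xi=\chi\hat e-\bar e$. It is supported on the active stages of the $k$ slots of each frame in $\mathcal F$. By part 2 of Theorem 3.3, it vanishes on the slots in $\mathcal E_0$. By (3.1) and (2.6), some player satisfies

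$$\|\bar r^i\|\le\sqrt{N/(1-\kappa)}\;\|\Theta_i(\chi\hat e)-\bar\rho^i\|,$$

and this is trivial if $\xi=0$. Now

$$\Theta_i(\chi\hat e)-\bar\rho^i=\chi\hat r^i+(\chi\rho^i-\bar\rho^i)+\big[\Theta_i(\chi\hat e)-\chi\Theta_i\hat e\big].$$

The first term has norm at most $\|\hat r^i\|_I$. The second has squared norm at most $T(2\sqrt P+\nu)/P$. If $\Theta_i=\sum_j\Theta_{i,j}\lambda^j$, the third equals $\sum_{j\le\nu}\Theta_{i,j}(\chi_{t-j}-\chi_t)\hat e_{t-j}$ at stage $t$. The values of $\hat e$ that occur are determined by $\hat w$ on $I$, and $\chi$ is $P^{-1/2}$-Lipschitz. So the third term has norm $O(P^{-1/2})\|\hat w\|_I$, with a constant independent of $P$ and $k$. Choosing $P$ large, before choosing $k$, proves part 3. ∎

### (b) A bound on regret

Let $\mathcal G$ be a real polynomial matrix of full column rank over $\mathbb R(\lambda)$, and put $\mathcal G^*(\lambda)=\mathcal G(1/\lambda)^\top$. At all but finitely many points of the unit circle,

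$$\Pi=I-\mathcal G(\mathcal G^*\mathcal G)^{-1}\mathcal G^*$$

is the orthogonal projection onto the complement of the range of $\mathcal G$. Being rational and bounded there, it has no pole on the circle. Write $\Pi=\mathcal P/\tau$, where $\mathcal P$ is a real polynomial matrix and $\tau$ is a real polynomial with no zero on the circle.

**Lemma B.2.** Suppose that each deviation of player $i$ changes $r^i$ on $I$ by $\mathcal Gv$, for some finitely supported $v$. Let $a=\omega\mathcal Pv'$, where $\omega$ is a real Laurent polynomial and $v'$ is finitely supported. If $a$ is supported in $I$, then her undiscounted regret on $I$ is at most $\frac12\|r^i-a\|_I^2$.

*Proof.* Since $\mathcal G^*\mathcal P=0$, we have $\langle a,\mathcal Gv\rangle_I=\langle\mathcal G^*a,v\rangle=0$. Therefore

$$\|r^i+\mathcal Gv\|_I^2-\|r^i\|_I^2=2\langle r^i-a,\mathcal Gv\rangle_I+\|\mathcal Gv\|_I^2\ge-\|r^i-a\|_I^2.\qquad∎$$

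### (c) Realization by feedback

In the rest of this appendix and in Appendix D, $\lambda$ is the delay by one frame. We write $\Theta_i$ also for the polynomial matrix that represents (2.5) on frames. Part 1 of Lemma B.1 then says that $\Theta_i\widehat V_i=\widehat O_i$.

Let $\mathcal V=[\mathcal V_1,\dots,\mathcal V_N]$ be a real $mS\times mS$ polynomial matrix with $\mathcal V(0)$ diagonal and invertible, and let $\psi$ be a real Laurent polynomial. For any play, define $d$ recursively by $e=\mathcal Vd$, with $e_b=d_b=0$ for $b\le0$. Then $d_b$ equals $\mathcal V(0)^{-1}e_b$ plus a linear function of the earlier frames.

In the *profile $(\mathcal V,\psi)$*, player $i$ chooses $e^i_b$ so that

$$d^i_b=(\psi\mu^i)_b .\tag{B.1}$$

This is a private-reference profile. A deviation by player $i$ changes only $d^i$, because the others continue to satisfy (B.1).

Given $h$ and $I$, let $\mathcal F$ consist of the frames in $I$ that are at least $h$ frames from both ends. For normalized references,

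$$\|\bar\mu\|^2+\sum_i\|\bar r^i\|^2\le c_1T,\tag{B.2}$$

where $c_1$ depends only on the objects in Lemma B.1. For an open subset $\Omega$ of the unit circle, let $E_\Omega$ be the part of the left side of (B.2) that Parseval's identity assigns to frequencies in $\Omega$. Let $\beta$ be the norm of the past data used by the strategies at the start of $I$.

**Lemma B.3.** For every $\varepsilon>0$, one can choose $\kappa$ in Lemma B.1 and then $\eta\in(0,1)$ so that the following holds. Suppose that $\Omega$ is not the whole circle and that, on the circle,

$$\|\psi\mathcal V-\widehat V\|\le\eta\ \text{ off }\Omega,\qquad\|\psi\mathcal V-\widehat V\|\le2\|\widehat V\|+1\ \text{ on }\Omega.\tag{B.3}$$

Suppose also that $I$ starts at stage 1 or that $\mathcal V^{-1}$ is polynomial. For each sufficiently large $h$ there is $T_0$ such that, if $T\ge T_0(1+\beta^2)$ and $E_\Omega\le\eta^2T$, then the profile $(\mathcal V,\psi)$ has regrets at most $\varepsilon T$ and is $(N,\varepsilon)$-efficient on $I$.

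*Proof.* Constants $c$ depend only on the game and the objects in Lemma B.1. Constants $c'$ may also depend on $\mathcal V,\psi,\eta$ and $h$.

On $I$, the actual signal $z^i$ equals $\Theta_i\mathcal V\psi\bar\mu$, except on at most $c'$ stages near the ends, where the difference is at most $c'(1+\beta)$. This uses only that $\Theta_i$, $\mathcal V$ and $\psi$ have finitely many coefficients. By (B.2), (B.3) and Parseval's identity,

$$\|\Theta_i(\psi\mathcal V-\widehat V)\bar\mu\|\le c\eta\sqrt T .$$

Also $\|\rho^i-\bar\rho^i\|_I\le\kappa\sqrt T+c'$. Hence

$$\|r^i-\bar r^i\|_I\le(\kappa+c\eta)\sqrt T+c'(1+\beta).\tag{B.4}$$

Put $\mathcal G=\Theta_i\mathcal V_i$. Off $\Omega$ we have $\|\psi\mathcal G-\widehat O_i\|\le c\eta$. For small $\eta$, the matrix $\mathcal G$ therefore has full column rank, and $\|I-\Pi-\widehat O_i\widehat O_i^\top\|\le c\eta$ off $\Omega$. Since $\widehat O_i^\top\bar r^i_b=0$ and $E_\Omega\le\eta^2T$, it follows that $\|(I-\Pi)\bar r^i\|\le c\eta\sqrt T$.

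Truncate the Laurent series of $1/\tau$ to obtain $\omega$ with $\|\omega\mathcal P-\Pi\|\le\eta$ on the circle, and put $a=\omega\mathcal P\bar r^i$. For large $h$ it is supported in $I$, and $\|a-\bar r^i\|\le c\eta\sqrt T$.

Choose $\eta$ with $c\eta\le\kappa/2$, and then $T_0$ such that $c'(1+\beta)\le\kappa\sqrt T/2$. We obtain

$$\|r^i-\bar r^i\|_I\le2\kappa\sqrt T,\qquad\|r^i-a\|_I\le3\kappa\sqrt T.$$

Any deviation on $I$, followed by a return to (B.1), changes $r^i$ by $\mathcal Gv$ with $v$ finitely supported. By Lemma B.2, the regret is at most $9\kappa^2T/2$.

Finally, let $\hat w$ be any trajectory and put $E=T+\|\hat w\|^2_I$. Part 3 of Lemma B.1 gives a player with

$$\|r^i\|_I\le\sqrt{N/(1-\kappa)}\,\big(\|\hat r^i\|_I+\kappa\sqrt E\big)+2\kappa\sqrt E .$$

We have $\|\hat r^i\|_I\le c_2\sqrt E$, where $c_2$ depends only on the weights. Squaring gives $J^i_T(u)\le NJ^i_T(\hat u)+c_3\kappa E$, where $c_3$ depends only on the weights and $N$. So it suffices to choose $\kappa$ at the outset with $9\kappa^2/2\le\varepsilon$ and $c_3\kappa\le\varepsilon$. ∎

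### (d) Completion of the proof

Take $\mathcal V=\eta I+\lambda\widehat V$, $\psi=\lambda^{-1}$ and $\Omega=\emptyset$. Then $\psi\mathcal V-\widehat V=\eta\lambda^{-1}I$, so (B.3) holds and $E_\Omega=0$. Lemma B.3, applied to the stages $1,\dots,T$, proves Theorem 3.2. ∎

## Appendix C. Proof of Theorem 3.4

Define $v^i\in\mathbb R^{NT}$ by $v^i_{t,a}=u^i_{t,a}$ for $a\ne i$, and $v^i_{t,i}=\sigma_{t,i}-y_{t,i}$. Then

$$J^i_T=\tfrac12|v^i|^2,\qquad\sum_iv^i=\sigma .$$

As player $i$ varies her input sequence, $v^i$ ranges over an affine space whose direction $\mathcal L_i$ depends only on the gains. Her inputs are coordinates of $v^i$, so $\dim\mathcal L_i=(N-1)T$. Her regret is half the squared norm of the projection of $v^i$ onto $\mathcal L_i$.

Each $\mathcal L_j$ has codimension $T$, so $\bigcap_{j\ne i}\mathcal L_j$ contains a subspace of dimension $T$. Let $\Pi_i$ be the orthogonal projection onto it. If all regrets are at most $\varepsilon T$, then $|\Pi_iv^j|\le\sqrt{2\varepsilon T}$ for $j\ne i$. Consequently

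$$|v^i|\ge|\Pi_i\sigma|-(N-1)\sqrt{2\varepsilon T}.$$

The projection $\Pi_i$ does not depend on $\sigma$, so $|\Pi_i\sigma|^2$ has mean $T$ and variance at most $2T$. By Chebyshev's inequality, with probability at least $1-2N/(\varepsilon^2T)$ we have $|\Pi_i\sigma|^2\ge(1-\varepsilon)T$ for all $i$. On this event, $|v^i|\ge(1-N\sqrt{2\varepsilon})\sqrt T$, and therefore $|v^i|^2\ge(1-3N\sqrt\varepsilon)T$.

The input $\hat u^i_{t,a}=\sigma_{t,a}/N$ gives $v^i=\sigma/N$, and hence $J^i_T=T/(2N)$ for every $i$. It satisfies $|\hat u_t|^2\le1$ and $|\hat y_t|^2\le N$. ∎

## Appendix D. Proof of Theorem 4.1

Take $\kappa$, the frames and $\eta$ from Lemma B.3, and $c_1$ from (B.2). Choose an invertible $X$ with $\|X-\widehat V\|\le\eta/3$, and take $\Phi$ from Lemma 2.6.

Fix an integer $\bar g\ge c_1/(\varepsilon\eta^2)$. Choose disjoint sets $\Omega_1,\dots,\Omega_{\bar g}$ on the unit circle, each the union of an open arc in the upper half-plane and its conjugate. Inside each $\Omega_g$, choose a set $\Omega_g'$ of the same kind whose closure lies in $\Omega_g$.

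**(a) The profiles.** The circle with $\Omega_g'$ removed is compact, and its complement in $\mathbb C$ is connected. By Runge's theorem, $1/\lambda$ can be approximated uniformly on it by polynomials. By conjugation symmetry, these can be taken real. Multiplying by $\lambda$, we obtain a real polynomial $\varphi$ with $\varphi(0)=0$, so close to $1$ off $\Omega_g'$ that

$$\mathcal V:=\Phi\circ\varphi\quad\text{satisfies}\quad\|\mathcal V-X\|\le\eta/3\ \text{ off }\Omega_g' .$$

The matrix $\mathcal V(0)=\Phi(0)$ is diagonal and invertible, and $\mathcal V^{-1}$ is polynomial.

Take a continuous, conjugation-invariant function with values in $[0,1]$ that vanishes on $\Omega_g'$ and equals one off $\Omega_g$. A Fejér mean of high order is a real Laurent polynomial $\psi$ such that, on the circle,

$$0\le\psi\le1,\qquad(1-\psi)\|\mathcal V\|\le\eta/3\ \text{ off }\Omega_g,\qquad\psi\|\mathcal V\|\le1\ \text{ on }\Omega_g' .$$

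These bounds imply (B.3) with $\Omega=\Omega_g$.

Since $d=\mathcal V^{-1}e$ with $\mathcal V^{-1}$ polynomial, the rule (B.1) is finite-window, with period $S$. Since $e=\mathcal Vd$ with $\mathcal V$ polynomial and the feedback $F$ is deadbeat, the profile is deadbeat.

**(b) Most profiles succeed.** Use one value of $h$ and one value of $T_0$ for all $\bar g$ profiles. Given the references and $I$, the signals $\bar\mu$ and $\bar r^i$ then depend neither on $g$ nor on past play. By (B.2), $\sum_gE_{\Omega_g}\le c_1T$. So at most $c_1/\eta^2\le\varepsilon\bar g$ indices have $E_{\Omega_g}>\eta^2T$. Lemma B.3 applies to all the others. ∎

## Appendix E. Proof of Theorem 4.2

Here $\lambda$ is again the delay by one stage. Steady states correspond bijectively to constant values $e\in\mathbb R^m$, and in a steady state $z^i=H_ie$.

**(a) Nondegeneracy.** Let $\mathcal S$ be a nonempty set of players, and let $e\in\bigcap_{i\in\mathcal S}\ker H_i$. The corresponding steady state has $u^i=0$ and $Q^iy=0$ for $i\in\mathcal S$. If the remaining inputs also vanish, then $Ax=x$ and $Q^iCx=0$, so $x=0$ and $e=0$. Hence the intersection has dimension at most $m-\sum_{i\in\mathcal S}m_i$.

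The row spaces of the $H_i$ with $i\in\mathcal S$ therefore span a space of dimension at least $\sum_{i\in\mathcal S}m_i$. By Rado's theorem [17], these inequalities imply that one can choose $m_i$ vectors from the row space of each $H_i$ that together form a basis. Write them as the rows of $Y_i^\top H_i$ and orthonormalize the columns of $Y_i$. This gives an invertible $W$.

**(b) The profile.** The matrix $\Phi^{-1}$ has degree at most two and a diagonal, invertible constant term. So step 4 expresses $u^i_t$ linearly in $U_0(t)$, $e_{t-1}$, $e_{t-2}$ and $l^i$, which is the stated form. Since $\Phi$ is polynomial, the profile is deadbeat, and play reaches $e_\infty=\sum_jV_jO_j^\top\rho^j$ after a fixed number of stages. By Lemma 2.5, the limiting residual satisfies $O_i^\top r^i_\infty=0$.

**(c) Regret.** Let $\Phi_i$ be the column block of $\Phi$ belonging to player $i$. Her deviations act on $r^i$ through $\mathcal G=\Theta_i\Phi_i$. Since $\mathcal G(1)=H_iV_i=O_i$, this matrix has full column rank, and $\Pi(1)r^i_\infty=r^i_\infty$.

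Apply Lemma B.2 with $\omega=1/\tau(1)$, and with $v'$ equal to $r^i_\infty$ on $[1,T-\deg\mathcal P]$ and zero elsewhere. Then $a$ is supported in $[1,T]$. Both $a$ and $r^i$ equal $r^i_\infty$ on all but a bounded number of these stages, and on those stages they are bounded linearly in the initial window and the references. The undiscounted regret is thus at most $c(|U_0^+(1)|^2+|l|^2)$ for every $T$.

For a fixed deviation, let $G_t$ be the undiscounted gain over the first $t$ stages. The discounted gain is

$$\sum_{t<T}(\delta_i^{t-1}-\delta_i^t)G_t+\delta_i^{T-1}G_T .$$

This is a convex combination of the $G_t$, so it obeys the same bound.

**(d) Efficiency.** Let $e_\infty+\xi$ be another steady state, with $\xi\ne0$, and put $\theta_i=\arcsin s_i(\xi)$. We claim that $\sum_i\theta_i\ge\pi/2$. We may assume that all $\theta_i<\pi/2$.

For each $i$ with $\theta_i>0$, write

$$H_i\xi/|H_i\xi|=\sin\theta_i\,\mathbf o_i+\cos\theta_i\,\mathbf f_i,$$

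with unit vectors $\mathbf o_i$ in the range of $O_i$ and $\mathbf f_i$ orthogonal to it. After an orthogonal change of its columns, $O_i$ has $\mathbf o_i$ as a column. Replace that column by $\cos\phi_i\,\mathbf o_i-\sin\phi_i\,\mathbf f_i$, and let $f(\phi)$ be the resulting determinant divided by its value at $\phi=0$.

Then $f(0)=1$, and $|f|\le1$ by maximality. Also $f(\theta)=0$, because the corresponding matrix annihilates $\xi$. As a function of one angle, $f$ has the form $b\cos(\phi_i-\phi^0)$ with $|b|\le1$. Hence $\arccos f$ is $1$-Lipschitz in each angle. Changing the angles one at a time proves the claim.

Some player therefore has $s_i(\xi)\ge\sin(\pi/2N)$, and (2.6) completes the proof. ∎
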